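# Strategic Voting in Stable-Matching of Teams: Lower Bounds for Roommates and for Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

In stable-matching of teams, an agent may be a team that obtains its preference order by a Borda vote, and some voters try to have the team matched with a target. Schmerler, Hazon and Kraus studied two-sided one-to-one markets. They showed that single-voter manipulation is solvable in polynomial time, and that if $r$ voters can succeed, then a successful manipulation by at most $r+2$ voters can be found efficiently.

We show that, unless P = NP, both results fail once the market is one-sided or has quotas. Our lower bounds hold for every fixed $r$ and every polynomial-time stable mechanism. In one-sided (roommates) markets, an efficient algorithm needs $\lceil 3r/2\rceil$ manipulators in the worst case. For $r\ge2$ this relies on the recent factor-two hardness of vertex cover. For the mechanism that gives the team its best stable partner, we match this bound exactly for every $r\neq2$. In two-sided markets with quotas the lower bound is $2r$, and it is attained when the students propose and the target ranks the team first.

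## 1 Introduction

Gale and Shapley [8] introduced three matching problems: marriage, college admissions and roommates. In each of them, an agent may be a group that votes on its preferences. Schmerler, Hazon and Kraus [16] studied this situation in the marriage problem. A team aggregates its members' ballots with the Borda rule, the resulting order is passed to the Gale-Shapley (GS) algorithm, and some members vote strategically to obtain a particular partner. They solve the single-voter problem in polynomial time. The coalitional problem is NP-complete, but their algorithms need only one additional manipulator on the proposing side, and two on the other side.

Teams arise just as naturally in the other two problems. For example, project teams may be paired with each other for peer review, so that the market has one side. Or a department's committee may rank the applicants for several positions, so that the team has a quota. Stable matchings can be computed efficiently in both markets, and one might expect the guarantees of [16] to carry over.

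In this paper we show that they do not, and we measure the loss. Suppose that $r$ manipulators can succeed. The table shows how many manipulators a polynomial-time algorithm needs in the worst case. The lower bounds assume P ≠ NP. They hold for every fixed $r\ge 1$ and every polynomial-time stable mechanism, even with complete preference lists.

| Market | Lower bound | Algorithm | Conditions for the algorithm |
|---|---|---|---|
| One-sided | $\lceil 3r/2\rceil$ | $\lceil 3r/2\rceil$, or $4$ if $r=2$ | the team gets its best stable partner |
| Quotas | $2r$ | $2r$ | students propose, and the target ranks the team first |

We begin with one-sided markets. On the proposing side of a marriage market, the target has to beat one fixed set of rivals [16]. We show that in a one-sided market it has to beat a *vertex cover* of a graph on the rivals. This explains the constant $3/2$. A Borda ballot can gain, on average, about $3n/4$ points against each of $n/2$ rivals, but only about $n/2$ points against each of all $n$ rivals. An efficient algorithm cannot tell whether beating half of the rivals would be enough.

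We then turn to quotas, where an efficient algorithm cannot even tell whether a tiny fraction of the rivals would be enough. As a result, it has no better guarantee than a strategy that ignores the market altogether.

## 2 Related Work

Coalitional manipulation of Borda is NP-hard [3, 4]. Zuckerman et al. [21] showed that a greedy algorithm needs at most one additional manipulator, and Keller et al. [13] approximated the winning margin by linear programming. The closest work is [16], which extends the additive guarantee to marriage markets. We are not aware of earlier bounds for vote manipulation in the two markets that we study. Our algorithm uses the greedy ballot of [21] for all but four of its manipulators.

The link between stable roommates and vertex cover is due to Feder [7]; see also Gusfield and Pitt [10]. Simola and Manlove [17] encode independent sets by the agents who receive their first choices, and our reduction uses this idea. Our gadget must also avoid auxiliary agents, since they would lengthen the ballots and weaken the bound. The median property of stable matchings, which we also use, appears in [9, 20].

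Other works change an agent's preferences directly. Bérczi et al. [2] show that, under the Unique Games Conjecture, $2$ is the approximation threshold for the cheapest change that stabilizes a given roommates matching. Aziz et al. [1] study misreporting by an agent with a quota. Finally, Song et al. [18] consider colleges run by committees, and study the existence of approximately stable outcomes.

## 3 Preliminaries

One agent of the market is a team $T$. Its voters rank a *target* $p$ and a set $C$ of $n$ *rivals*, which together are the agents acceptable to $T$. The team orders them by Borda score, with lexicographic tie-breaking. The honest ballots and the preferences of the other agents are part of the input. Throughout, $S\subseteq C$ is the set of rivals above $p$ in the team's final order.

A *stable mechanism* returns a stable matching whenever one exists. A coalition *succeeds* if the mechanism returns a stable matching in which $p$ is matched with $T$.

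**Definition 1.** An algorithm has *guarantee $N$ for $r$* if, on every instance in which $r$ manipulators can succeed, it returns a successful profile of at most $N$ manipulative ballots.

The *demand* $d(a)$ of a rival $a$ is its honest score minus that of $p$, plus $1$ if $a$ wins a tie against $p$. The *margin* of $a$ in a ballot is the score of $p$ minus the score of $a$. Thus $p$ ends above $a$ exactly when the margins of $a$ in the manipulators' ballots sum to at least $d(a)$. We then say that $a$ is *defeated*.

Moving $p$ to the top of a ballot decreases no margin. The margins of a ballot with $p$ on top form an arbitrary bijection $\ell:C\to\{1,\dots,n\}$.

The *reversal strategy* casts $r$ copies of such a ballot $\ell$ and $r$ copies of $n+1-\ell$. Every rival gets total margin $r(n+1)$. Hence these $2r$ ballots defeat every rival that any $r$ ballots can defeat.

We use two simple lemmata. The first is a variant of Lemma 1 of [4]. All proofs not given in the text are in the appendix.

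**Lemma 1.** Every integer vector $d$ is the demand vector of some honest profile and tie-breaking order. They can be built in time polynomial in $n$ and $\max_a|d(a)|$.

**Lemma 2.** Let $B$ be a set of $b\ge1$ rivals, each with demand $g$.

1. If $N$ manipulators can defeat $B$, then $g\le N(2n+1-b)/2$.
2. If $g\le r(n-b+1)$, then $r$ manipulators can defeat $B$. For $r=1$ the converse also holds.
3. If $r\ge2$ and $g\le r(n-b/2)$, then $r$ manipulators can defeat $B$.

## 4 One-Sided Markets

In a one-sided market every agent strictly ranks the agents acceptable to it. Acceptability is mutual, and being unmatched is worst. A matching is stable if no two agents prefer each other to their partners.

**Definition 2 (MnM-SR).** Given a one-sided market with a team $T$, its honest ballots, a target $p$ and $r$ manipulators, decide whether the manipulators can succeed.

### 4.1 Single Manipulator

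Let $G=(V,E)$ be a graph with a given perfect matching, and let $\bar v$ be the mate of $v$ in it. The market $M(G)$ consists of $T$, $p$, and three rivals $v_0,v_1,v_2$ for every $v\in V$. Thus $n=3|V|$.

Write each matching edge in one fixed orientation $uv$, and define, with indices modulo $3$:

| $a$ | $\mathrm{top}(a)$ | $\mathrm{mid}(a)$ | $\mathrm{low}(a)$ |
|---|---|---|---|
| $u_i$ | $v_i$ | $v_{i+1}$ | $v_{i+2}$ |
| $v_i$ | $u_{i+1}$ | $u_{i+2}$ | $u_i$ |

Note that $b=\mathrm{top}(a)$ if and only if $a=\mathrm{low}(b)$, and that $\mathrm{mid}(\mathrm{mid}(a))=a$.

An agent of $v$ and an agent of $w$ are *linked* if $\bar v\bar w$ is an edge of $G$ outside the perfect matching. The list of a rival $a$ is
$$\mathrm{top}(a),\ \ T,\ \ \mathrm{mid}(a),\ \ [\text{agents linked to }a],\ \ \mathrm{low}(a),\ \ [\text{remaining rivals}],\ \ p .$$
The target ranks $T$ first. Unspecified orders are arbitrary.

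**Lemma 3.** Under every stable mechanism, a coalition succeeds in $M(G)$ if and only if it defeats all the agents of some vertex cover of $G$.

An unsuccessful vote leaves $M(G)$ with no stable matching. Falling back on Tan's stable partitions [19] would not help the coalition, since none of them then pairs $T$ with $p$ (see the end of Appendix A.4).

**Theorem 1.** For every polynomial-time stable mechanism, MnM-SR with one manipulator is NP-complete, even with complete lists.

*Proof.* Membership in NP is clear. Vertex cover is NP-hard on graphs with a given perfect matching, because replacing every vertex by two adjacent twins preserves the independence number.

Given such a graph and a budget $\kappa<|V|$, use Lemma 1 to give every rival in $M(G)$ demand $n-3\kappa+1$. By Lemma 2(2), one voter can defeat exactly the sets of at most $3\kappa$ rivals. By Lemma 3, she can succeed if and only if $G$ has a cover of size at most $\kappa$. ∎

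### 4.2 Coalitional Manipulation

For coalitions we use the following result. Khot and Regev [14] proved it under the Unique Games Conjecture, and the unconditional statement is from a recent preprint.

**Theorem 2 (due to [15]).** For every $\varepsilon>0$, it is NP-hard to distinguish graphs with a vertex cover of size at most $(\frac12+\varepsilon)|V|$ from graphs in which every vertex cover has size at least $(1-\varepsilon)|V|$.

**Theorem 3.** Fix $r\ge1$. It is NP-hard to distinguish the following instances of MnM-SR, even with complete lists:

1. Under every stable mechanism, $r$ manipulators can succeed.
2. Under no stable mechanism can fewer than $\lceil3r/2\rceil$ manipulators succeed.

For a polynomial-time mechanism, we can check whether the output of an algorithm succeeds. So no polynomial-time algorithm has a guarantee below $\lceil 3r/2\rceil$, unless P = NP.

*Proof.* The proof of Theorem 1 covers $r=1$. Let $r\ge2$ and $\varepsilon=1/(10r)$.

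We may assume that the graph in Theorem 2 comes with a perfect matching. Indeed, apply the theorem with $\varepsilon/2$ and compute a maximal matching. The unmatched vertices are independent, so if there are more than $\varepsilon|V|/2$ of them, we are in the first case. Otherwise delete them, leaving a set $V'$. The independence number is now at least $(\frac12-\varepsilon)|V'|$ in the first case, and at most $\varepsilon|V'|$ in the second. By taking disjoint copies, we may also assume that $M(G)$ has $n\ge6r+6$ rivals.

Give every rival demand $g=\lfloor rn(\frac34-\frac\varepsilon2)\rfloor$. In the first case some cover has at most $(\frac12+\varepsilon)n$ agents. By Lemma 2(3), $r$ manipulators can defeat them, and by Lemma 3 they succeed.

In the second case, suppose that $N<\lceil 3r/2\rceil$ manipulators succeed. Then $2N\le3r-1$, and by Lemma 3 they defeat at least $(1-\varepsilon)n$ rivals. Lemma 2(1) gives
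$$3rn-2\varepsilon rn-4<4g\le(3r-1)\big((1+\varepsilon)n+1\big).$$
Hence $n<5\varepsilon rn+3r+3=n/2+3r+3$, a contradiction. ∎

We now show that this bound can be attained. The *team-optimal* mechanism returns a stable matching that is best for $T$. In a marriage market, it gives $T$ the same partner as GS with $T$'s side proposing.

This mechanism runs in polynomial time. All stable matchings match the same agents, so it suffices to find the shortest prefix of $T$'s list for which Irving's algorithm [9, 12] returns a stable matching that matches $T$.

**Theorem 4.** For the team-optimal mechanism, Algorithm 1 runs in time polynomial in the input and $r$. It has guarantee $\lceil3r/2\rceil$ for every $r\ne2$, and guarantee $4$ for $r=2$.

The algorithm is based on a structural lemma.

**Lemma 4.** Under the team-optimal mechanism, whether $T$ is matched with $p$ depends only on $S$. Call $S$ *good* if it is. Then $S$ is good if and only if all its subsets of size at most two are good.

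The *conflict graph* $H$ has vertex set $C$, and an edge $ab$ whenever $\{a,b\}$ is not good. We allow $a=b$. If some coalition can succeed, then $\emptyset$ is good. In that case, by Lemma 4, a coalition succeeds exactly when the defeated rivals cover $H$.

Algorithm 1 finds a fractional cover that $r$ ballots could pay for, rounds it, and defeats the rounded cover. We write $t^+=\max(t,0)$.

> **Algorithm 1: Manipulation by a coalition in a one-sided market**
>
> 1. If $r\le2$, return the $2r$ ballots of the reversal strategy.
> 2. Build $H$ by running the mechanism for every set of one or two rivals.
> 3. Find $x\in[0,1]^C$ with $x_a+x_b\ge1$ for every edge $ab$ of $H$, and
> $$\sum_{a\in C}x_a\big(d(a)-r(n-h)\big)^+\le \frac{rh(h+1)}2\qquad(h=0,\dots,n).\tag{1}$$
> If there is no such $x$, return false.
> 4. Let $B=\{a:x_a\ge\frac12\}$ and $N=\lceil3r/2\rceil$. Set $d(a)=0$ for all $a\notin B$.
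> 5. Repeat $N-4$ times: cast a ballot that gives margins $n,n-1,\dots,1$ to the rivals in non-increasing order of $d$, and subtract these margins from $d$.
> 6. Cast four more ballots using Lemma 7, and return all $N$ ballots.

The proof of Theorem 4 tracks how unevenly the remaining demands are spread. When $k$ ballots remain, the *excess* of a rival is $y(a)=d(a)-k(n+1)/2$. Let $\Phi(j)=j(n-j)/2$. We say that $y$ is *$A$-bounded* if
$$\sum_{a\in X}y(a)\le A\,\Phi(|X|)-\frac{|X|}2\qquad\text{for all }X\subseteq C.$$

We first bound the loss from rounding.

**Lemma 5.** If $r\ge3$ manipulators can succeed, then line 3 finds a solution, and the excess after line 4 is $(N-3)$-bounded.

Next, every greedy ballot improves the bound by one.

**Lemma 6.** If $A\ge2$ and the excess is $A$-bounded, then after one ballot of line 5 it is $(A-1)$-bounded.

Finally, four carefully chosen ballots meet the remaining demands with no further loss.

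**Lemma 7.** If $y$ is an integer $1$-bounded vector, then one can find in polynomial time four ballots that give every rival $a$ total margin at least $2(n+1)+y(a)$.

*Proof of Theorem 4.* Suppose that $r$ manipulators can succeed. If $r\le2$, the reversal strategy defeats every rival that they defeat, so it succeeds by Lemma 4.

Let $r\ge3$. By Lemmata 5 and 6, the excess $y=d-2(n+1)$ after line 5 is $1$-bounded, and it is an integer vector. By Lemma 7 the last four ballots meet all remaining demands, so $B$ is defeated. Every edge of $H$ has an endpoint $a$ with $x_a\ge\frac12$. Thus $B$ covers $H$, and the ballots succeed. Every line takes polynomial time. ∎

## 5 Markets with Quotas

We now consider students and colleges with strict preferences, where every college has a quota. A matching is stable if no student prefers to her assignment a college that has a free seat or holds a student it ranks below her. The team $T$ is a college with quota $q$, and its voters rank all the students.

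**Definition 3 (MnM-Q).** Given such a market, the honest ballots of $T$, a target student $p$ and $r$ manipulators, decide whether the manipulators can succeed.

One reduction handles both a single manipulator and coalitions. It starts from the following result, stated after the standard removal of vertex weights by duplication.

**Theorem 5 (due to [5]).** For every $\varepsilon>0$ there is a $k$ such that it is NP-hard to distinguish $k$-uniform hypergraphs with a vertex cover of size at most $\varepsilon|V|$ from those in which every vertex cover has size at least $(1-\varepsilon)|V|$.

**Theorem 6.** Fix $r\ge1$. It is NP-hard to distinguish the following instances of MnM-Q, even if all lists are complete and $p$ ranks $T$ first:

1. Under every stable mechanism, $r$ manipulators can succeed.
2. Under no stable mechanism can fewer than $2r$ manipulators succeed.

In particular, the single-manipulator problem is NP-complete for GS, whichever side proposes.

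Let $K=16r$ and $\varepsilon=1/K$. Given a hypergraph $(V,E)$ with $E\ne\emptyset$, let $L=K|E|$. We build the following market.

- **Students.** For every $v\in V$ there are *layers* $X_{v,0},\dots,X_{v,K}$ of $L$ students each. Students in layers $0,\dots,K-1$ are *inner*. For every edge $e\ni v$, a distinct student $z_{v,e}\in X_{v,K}$ is *designated*.
- **Colleges.** For every $v$ and $1\le j\le K$, the college $c_{v,j}$ has quota $L$. It ranks $X_{v,j-1}$ first and $X_{v,j}$ next, with the designated students at the head of $X_{v,K}$. For every edge $e$, the college $c_e$ has quota $1$ and ranks the students $z_{v,e}$ first. The team has quota $q=|V|L+1-|E|$.
- **Students' lists.** The list of an inner student in $X_{v,j}$ begins with $c_{v,j},T,c_{v,j+1}$, where $c_{v,0}$ is omitted. The list of $z_{v,e}$ begins with $c_{v,K},c_e,T$. The other lists in $X_{v,K}$ begin with $c_{v,K},T$. The list of $p$ begins with $T$.

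All lists are completed arbitrarily. There are $n=|V|L(K+1)$ rivals and $n+1$ seats. So every stable matching assigns all students and fills all seats.

Intuitively, $T$ has room for $p$ only if every $c_e$ takes a designated student. Pushing such a student to $c_e$ requires $T$ to turn away almost all the inner students of her vertex.

**Lemma 8.**

1. If all the inner students of some vertex cover are defeated, then every stable matching assigns $p$ to $T$.
2. If no student of a last layer is defeated and some stable matching assigns $p$ to $T$, then at least $|Z|L(K-1)$ inner students are defeated, for some vertex cover $Z$.

*Proof of Theorem 6.* Use Lemma 1 to give the inner students demand $g=r(n-\lfloor\varepsilon n\rfloor)$, and the last layers demand $2rn$.

A cover of size at most $\varepsilon|V|$ has at most $\varepsilon n$ inner students. If one exists, then $r$ manipulators succeed by Lemmata 2(2) and 8(1).

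Suppose instead that every cover has size at least $(1-\varepsilon)|V|$, and that at most $2r-1$ manipulators succeed. They cannot defeat a student of a last layer. By Lemma 8(2), they defeat at least $(1-\varepsilon)\frac{K-1}{K+1}n\ge(1-3\varepsilon)n$ inner students. Lemma 2(1) gives
$$2r(1-\varepsilon)n\le2g\le(2r-1)\big((1+3\varepsilon)n+1\big).$$
Hence $n\le8\varepsilon rn+2r=n/2+2r$, which contradicts $n>K=16r$. ∎

The bound is attained without looking at the market or at the honest ballots.

**Theorem 7.** For student-proposing GS, on instances in which $p$ ranks $T$ first, the reversal strategy has guarantee $2r$ for every $r$.

## 6 Conclusion and Future Work

Unless P = NP, the guarantees of Schmerler, Hazon and Kraus extend neither to one-sided markets nor to markets with quotas. For the team-optimal mechanism in one-sided markets, the best polynomial-time guarantee is exactly $\lceil3r/2\rceil$ for every $r\ne2$. For student-proposing GS with a target who ranks the team first, it is exactly $2r$.

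Several cases remain. For $r=2$ in one-sided markets, our bounds leave both $3$ and $4$ possible. We prove no upper bound for other roommates mechanisms, or for a student who does not rank the team first. Our second reduction uses large quotas, and it would be interesting to determine the guarantee when the team's quota is fixed.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Choose $j\in\{0,\dots,n\}$ with $j\equiv\sum_a d(a)\pmod{n+1}$. Let $j$ of the rivals win ties against $p$, and let the others lose them. We need each rival to lead $p$ by $\lambda(a)$, where $\lambda(a)=d(a)-1$ for those $j$ rivals and $\lambda(a)=d(a)$ otherwise.

Put $\lambda(p)=0$. The mean of $\lambda$ is an integer, and subtracting it leaves an integer vector with sum zero. Such a vector is a sum of transfers of one point from a candidate $b$ to a candidate $a$.

The ballots $(a,b,w_1,\dots,w_{n-1})$ and $(w_{n-1},\dots,w_1,a,b)$ make one such transfer. They give $n+1$ points to $a$, $n-1$ points to $b$, and $n$ points to everyone else. ∎

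### A.2 Proof of Lemma 2

The $b$ largest margins of a ballot are at most $n-b+1,\dots,n$, and these values have mean $(2n+1-b)/2$. They are attained by placing $p$ first and $B$ last. This proves parts 1 and 2.

For part 3, give $B$ these margins in every ballot. It remains to find $r$ permutations of $\{1,\dots,b\}$ whose sum is at least $rb/2$ in every coordinate. Two opposite permutations sum to $b+1$. For three permutations, let $h=\lfloor b/2\rfloor$ and use the triples
$$(i,\ h+i,\ b+2-2i)\quad(1\le i\le b-h),$$
$$(b-h+i,\ i,\ b+1-2i)\quad(1\le i\le h).$$
Each position runs through $1,\dots,b$. The sums are $b+h+2$ and $2b-h+1$, and both are at least $3b/2$. Every $r\ge2$ is a sum of twos and threes. ∎

### A.3 Proof of Lemma 3

The lists are complete and the number of agents is even, so every stable matching is perfect. If $p$ were matched with a rival $b$, then $b$ would block with the agent whose first choice is $b$. So every stable matching contains $\{T,p\}$.

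Let $I$ be the set of vertices that have an agent in $S$. It suffices to show that a stable matching exists if and only if $I$ is independent.

($\Rightarrow$) Let $\mu$ be stable. Every $a\in S$ must prefer its partner to $T$, so $\mu(a)=\mathrm{top}(a)$. Suppose that $a,a'\in S$ belong to adjacent vertices $u,u'$. Their partners $b,b'$ belong to $\bar u,\bar u'$, and are matched with $\mathrm{low}(b),\mathrm{low}(b')$.

If $uu'$ is outside the perfect matching, then $b$ and $b'$ are linked, and they block. Otherwise, $b$ and $b'$ belong to the two ends of one matching edge. They are not matched together, since no two agents are each other's low. So neither is the other's low, each ranks the other above its partner, and again they block.

($\Leftarrow$) Match $T$ with $p$. Match every agent $a$ of a vertex in $I$ with $\mathrm{top}(a)$. On matching edges with no endpoint in $I$, match every $a$ with $\mathrm{mid}(a)$. The target and all members of $S$ have their first choices, so no blocking pair contains $p$ or $T$.

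Two rivals that block must each rank the other above its low. So they are each other's mid, or they are linked. In both cases the mates of their vertices are adjacent. Moreover, both rivals must be matched with their lows, so both mates lie in $I$. This contradicts independence. ∎

### A.4 Proof of Lemma 4

Let every agent rank itself, meaning "unmatched", below all its acceptable agents. A *stable partition* is a permutation $\pi$ of the agents such that:

- (P1) for every $a$, either $\pi(a)=a$, or $\pi(a)$ and $\pi^{-1}(a)$ are acceptable to $a$ and $\pi(a)\succeq_a\pi^{-1}(a)$;
- (P2) no acceptable pair $a,b$ has both $b\succ_a\pi^{-1}(a)$ and $a\succ_b\pi^{-1}(b)$.

Stable matchings are exactly the stable partitions with $\pi=\pi^{-1}$.

**Theorem 8 (due to [19]).** A stable partition always exists. All stable partitions have the same odd cycles, including fixed points. If there is no odd cycle of length at least three, then taking alternate edges of the even cycles gives a stable matching.

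*Medians.* Let $\pi_1,\pi_2,\pi_3$ be stable partitions of one market. We claim that there is a stable partition $\pi$ in which $\pi(a)$ is the median of the $\pi_i(a)$, and $\pi^{-1}(a)$ is the median of the $\pi_i^{-1}(a)$, in the order of $a$.

Form a marriage market with a man $a'$ and a woman $a''$ for each agent $a$, both inheriting the list of $a$. Match $a'$ with $\pi_i^{-1}(a)''$ whenever $a$ is not a fixed point. Then $b''$ is matched with $\pi_i(b)'$, and this matching is stable by (P1) and (P2).

By the lattice property of stable marriages [9], giving every man and every woman the median of their three partners yields a matching. So the two median maps are mutually inverse. They satisfy (P1) because medians are monotone. If a pair violated (P2), each of the two comparisons would hold for at least two indices $i$. Both would then hold for some $i$, which is impossible.

This proves the claim. If all $\pi_i$ are matchings, so is $\pi$.

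*Characterization.* Let $\mathcal M$ be the set of stable matchings that contain $\{T,p\}$ in the market where $T$ accepts only $p$. Let $\mathcal P$ be the set of stable partitions of the market without $T$. For $\pi$ in either set, let
$$U(\pi)=\{a\in C:\pi^{-1}(a)\succ_aT\}.$$
We claim that the mechanism matches $T$ with $p$ if and only if
$$S\subseteq U(\mu)\cap U(\pi)\quad\text{for some }\mu\in\mathcal M,\ \pi\in\mathcal P.\tag2$$

A matching $\mu$ that contains $\{T,p\}$ is stable exactly when $\mu\in\mathcal M$ and $S\subseteq U(\mu)$. Assume that such a $\mu$ exists. We must show that a suitable $\pi$ exists if and only if no stable matching gives $T$ a partner in $S$.

Consider the market in which $T$'s list is cut after $S$. A suitable $\pi$ is the same thing as a stable partition of the cut market that fixes $T$. If one exists, then all stable partitions of the cut market fix $T$. A stable matching that gives $T$ a partner in $S$ would also be stable in the cut market, so there is none.

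Otherwise, take any stable partition $\sigma$ of the cut market. Both $\sigma(T)$ and $\sigma^{-1}(T)$ lie in $S$, so $\sigma$ is also a stable partition of the full market. As $\mu$ is one too, $\sigma$ has no odd cycle of length at least three. It therefore yields a stable matching that gives $T$ a partner in $S$. This proves the claim.

*Conclusion.* Condition (2) depends only on $S$, and it is inherited by subsets. Conversely, let $a,b,c\in S$ be distinct, and suppose that $S\setminus\{a\}$, $S\setminus\{b\}$ and $S\setminus\{c\}$ are good. Take the median of their three witnesses in $\mathcal M$, and the median of their three witnesses in $\mathcal P$. Every member of $S$ lies in at least two of the three sets, so these medians witness (2) for $S$. The lemma follows by induction on $|S|$. ∎

Theorem 8 also justifies the remark after Lemma 3. A stable partition of $M(G)$ that pairs $T$ with $p$ restricts to a stable partition of the rivals alone. There, $\mathrm{mid}$ is a perfect stable matching. So the partition has no odd cycle, and it yields a stable matching of $M(G)$.

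### A.5 Proof of Lemma 5

Let $x$ be the indicator vector of the rivals defeated by $r$ successful ballots. These rivals cover $H$. In one ballot, the amounts by which the margins exceed $n-h$ sum to at most $h(h+1)/2$. Summing over the $r$ ballots gives (1), so the program is feasible.

Now let $x$ be any solution. Let $X\subseteq B$ have size $j$, and put $h=\lfloor j/2\rfloor$. Since $2x_a\ge1$ on $X$, constraint (1) gives
$$\sum_{a\in X}d(a)\le jr(n-h)+rh(h+1)\le rj\Big(n+\frac12-\frac j4\Big).$$
The second inequality is an equality for even $j$, and has slack $r/4$ for odd $j$. The right side increases with $j$ for $0\le j\le n$, and $d$ vanishes outside $B$. So the bound holds for every $X\subseteq C$.

As $N\ge3r/2$,
$$\sum_{a\in X}y(a)\le rj\Big(n+\frac12-\frac j4\Big)-\frac{3rj(n+1)}4=\frac r2\,\Phi(j)-\frac{rj}4 .$$
For $r\ge3$ we have $r/2\le N-3$ and $r/4\ge1/2$, which proves the lemma. ∎

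### A.6 Proof of Lemma 6

Number the rivals in the order used by the ballot, so that $f_i=y(i)+\frac12$ is non-increasing. The ballot decreases $y(i)$ by $\gamma_i=(n+1)/2-i$, and $\gamma_1+\dots+\gamma_j=\Phi(j)$. By assumption, every prefix sum of $f$ is at most $A$ times the same prefix sum of $\gamma$.

Fix a set $X$ of size $j$. Split $1,\dots,n$ into consecutive blocks, each time taking a prefix of the remaining indices in which $X$ has the greatest density. Let $\rho_i$ be the density of $X$ in the block of $i$.

Then $\rho$ is non-negative and non-increasing. Also, the prefix sums of $\mathbf 1_X-\rho$ are non-positive, and the total is zero. Summing by parts twice gives
$$\sum_{i\in X}f_i\le\sum_i\rho_if_i\le A\sum_i\rho_i\gamma_i .$$

Consider a block with $t$ members of $X$. Since $\gamma$ is an arithmetic progression, the block's share of $\sum_i\rho_i\gamma_i$ is the average of two sums: that of its first $t$ values of $\gamma$, and that of its last $t$ values. Over all blocks, the first sums total at most $\Phi(j)$, and the last sums total at most $\Gamma=\sum_{i\in X}\gamma_i$. Therefore
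$$\sum_{i\in X}(f_i-\gamma_i)\le\frac A2\,\Phi(j)+\Big(\frac A2-1\Big)\Gamma\le(A-1)\Phi(j),$$
where we used $A\ge2$ and $\Gamma\le\Phi(j)$. ∎

### A.7 Proof of Lemma 7

We use two classical results.

- **Erdős, Ginzburg and Ziv [6].** Among any $2m-1$ integers there are $m$ whose sum is divisible by $m$. They can be found by dynamic programming.
- **Hall [11].** If $b_1,\dots,b_m\in\mathbb Z_m$ sum to zero, then there are two orderings $(u_i)$ and $(v_i)$ of $\mathbb Z_m$ with $b_i=u_i-v_i$ for all $i$. Hall's exchange proof finds them in polynomial time.

Let $m=\lfloor n/2\rfloor$. If $n$ is odd, set aside a rival with $y(a)\le0$, which exists since $y$ has a negative sum. Let $C'$ be the remaining $2m$ rivals. If $m=0$, skip to the last step.

*Raising $y$.* For $X\subseteq C'$ of size $j$, boundedness gives
$$\sum_{a\in X}y(a)\le \frac{j(n-1-j)}2\le\frac{j(2m-j)}2 .$$
In particular, $y(a)\le m$. Raise all entries below $-m$ to $-m$. If $j$ entries are unchanged, the sum over $C'$ is now at most $(2m-j)(j/2-m)\le0$. So we can raise entries further until $y$ sums to zero on $C'$, with all entries integers in $[-m,m]$.

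*Matching $y$ modulo $m$.* By the first result, $C'$ splits into two halves of size $m$, each with $y$-sum divisible by $m$. Apply Hall's theorem to each half, representing $\mathbb Z_m$ by $1,\dots,m$ on one half and by $m+1,\dots,2m$ on the other. We obtain bijections $\sigma_1,\sigma_2:C'\to\{1,\dots,2m\}$ with
$$\sigma_1-\sigma_2\equiv y\pmod m,\qquad|\sigma_1-\sigma_2|\le m-1 .$$

*Correcting the error.* The error $y-(\sigma_1-\sigma_2)$ takes values in $\{-m,0,m\}$ and sums to zero. So $m$ and $-m$ occur equally often, and at most $m$ times each.

Give the $i$-th rival with error $m$ the values $(\sigma_3,\sigma_4)=(m+i,i)$. Give the $i$-th rival with error $-m$ the values $(i,m+i)$. Give the other rivals distinct unused values with $\sigma_3=\sigma_4$. Then $\sigma_3,\sigma_4$ are bijections, and $y=\sigma_1-\sigma_2+\sigma_3-\sigma_4$.

*The ballots.* The four bijections $\sigma_1$, $2m+1-\sigma_2$, $\sigma_3$ and $2m+1-\sigma_4$ sum to $2(2m+1)+y$. For even $n$ they are the required ballots.

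For odd $n$, add $1$ to two of them. Give the rival that was set aside margin $1$ in those two ballots, and margin $n$ in the other two. It gets $2(n+1)$ in total, and every $a\in C'$ gets $2(n+1)+y(a)$. ∎

### A.8 Proof of Lemma 8

Every stable matching has the following two properties.

- (a) The college $c_{v,j}$ holds only students of $X_{v,j-1}\cup X_{v,j}$. Otherwise it misses one of the $L$ students of $X_{v,j}$, who ranks it first, and they block.
- (b) An inner student of $X_{v,j}$ is assigned to $c_{v,j+1}$ or to a college she prefers. This holds because $c_{v,j+1}$ has $L$ seats and ranks her layer first.

*Part 1.* Let $Z$ be the cover, and suppose that a stable matching does not assign $p$ to $T$. Since $p$ ranks $T$ first, $T$ holds no defeated student.

Fix $v\in Z$. By (b), $X_{v,0}$ fills $c_{v,1}$. Then $X_{v,1}$ fills $c_{v,2}$, and so on, until $X_{v,K-1}$ fills $c_{v,K}$. Thus no $z_{v,e}$ with $v\in Z$ has her first choice.

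Every edge $e$ meets $Z$, so stability forces $c_e$ to hold a designated student. Together with (a), this shows that $p$ is at no college other than $T$. But every student is assigned, a contradiction.

*Part 2.* The team holds $p$ and prefers every last-layer student to $p$. So these students are assigned to $T$ or to colleges they prefer. With (b), it follows that the student who fills $c_e$ is $z_{v,e}$ for some $v\in e$. The vertices that arise in this way form a cover $Z$.

Fix $v\in Z$. Some $z_{v,e}$ prefers $c_{v,K}$ to her college, so $c_{v,K}$ holds only students that it ranks above her. At least $L-|E|$ of them belong to $X_{v,K-1}$.

Suppose that $j\ge1$ and $c_{v,j+1}$ holds $t$ students of $X_{v,j}$. The college $c_{v,j}$ is full, so by (a) it holds at least $t$ students of $X_{v,j-1}$. Hence every inner layer of $v$ has at least $L-|E|$ students at a college that they rank below $T$.

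By stability, $T$ ranks all of these students below $p$. For each $v\in Z$, this gives at least $K(L-|E|)=L(K-1)$ defeated students. ∎

### A.9 Proof of Theorem 7

Treat being unassigned as one more college, which has unlimited quota and is last in every list. For $S\subseteq C$, let $R_S$ be the run of student-proposing GS in which $T$ has no quota and rejects exactly the proposers outside $S\cup\{p\}$. Let $f(S)$ be the number of students that $T$ holds at its end.

A college other than $T$ rejects a proposer exactly when it has received enough better proposals to fill its seats. Induction over time therefore gives the following fact.

> (∗) In any run, as long as $T$ has rejected only students outside $S\cup\{p\}$, every proposal made is also made in $R_S$.

The final number of students at a college other than $T$ is the minimum of its quota and the number of proposals it received. So a complete run in which $T$ rejects only students outside $S\cup\{p\}$ ends with at least $f(S)$ students at $T$. In particular, $f(S')\le f(S)$ whenever $S'\subseteq S$.

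Now consider the actual run, where $S$ is the set of rivals above $p$. If $p$ is admitted, then $T$ rejects no member of $S\cup\{p\}$, and thus $f(S)\le q$.

Otherwise $T$ rejects $p$, who proposes to it first. When $T$ first rejects a member of $S\cup\{p\}$, it has received at least $q+1$ proposals from this set. By (∗), $f(S)\ge q+1$.

Hence $p$ is admitted if and only if $f(S)\le q$. Suppose that $r$ manipulators succeed and leave the set $S$ above $p$. The reversal strategy leaves a subset $S'\subseteq S$ above $p$, and $f(S')\le f(S)\le q$. So it succeeds as well. ∎
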